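# Polynomial approximation by perceptrons: the price of small output weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attali and Pagès approximate a polynomial by perceptrons of fixed size whose output weights blow up as the error tends to 0. We determine how far additional hidden units can slow this blow-up. Our perceptrons have one hidden layer, no thresholds, bounded inner weights and a smooth activation with no vanishing derivative at 0. The error is uniform on a convex body containing 0. With $n$ units and output weights of size $\Lambda\to\infty$, consider the best exponent $\gamma$ in an error bound $\Lambda^{-\gamma}$. If the same inner weights serve for all polynomials of degree $p$ in $d$ variables, then $\gamma$ is within 2 of $n/\big(p\binom{p+d-1}{d-1}\big)$. For almost every polynomial, adapting the inner weights multiplies the slope in $n$ by a factor between $d/4$ and $d+1$. For $d=1$ we find $\gamma$ exactly.

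## 1. Introduction

In 1995, Attali and Pagès showed in [1] that a polynomial of degree $p$ on $\mathbb R^d$ is a locally uniform limit, as $h\to0$, of perceptrons $\sum_i\lambda_i(h)\psi(hc_i\cdot x)$ with $\binom{p+d}{d}$ hidden units. The $\lambda_i(h)$ are polynomials of degree $p$ in $1/h$, and for smooth $\psi$ the error is $O(h)$. Accuracy $\varepsilon$ is thus obtained with output weights of order $\varepsilon^{-p}$. We ask how much of this cost can be saved by using more units and placing them differently.

Lin, Tegmark and Rolnick [2, 3] count the units needed for a monomial when the weights are unrestricted. The divergence of weights at fixed size is studied qualitatively in [4], and rates for particular constructions are given in [5, 6, 7]. Mahan, King and Cloninger [7] ask for the general relation between weight growth, error, target and architecture. The recent lower bounds of Attali [8] for constrained coefficients concern non-analytic targets.

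We study this relation for polynomial targets, under the assumptions below. Roughly, a hidden layer that serves for all polynomials of degree $p$ must satisfy
$$n\log\Lambda\ \ge\ p\binom{p+d-1}{d-1}\log(1/\varepsilon),$$
and the constant is optimal (Theorem 2). Theorems 3 and 4 let the hidden layer depend on the polynomial. The main difficulty is that the inner weights may have many different orders of magnitude, so that one cannot simply compare powers of $h$. Section 3 overcomes it with a determinantal inequality. We know of no earlier lower bounds of this kind.

**Notations:**

• $\psi\in C^\infty(\mathbb R,\mathbb R)$ satisfies $\psi^{(k)}(0)\ne0$ for all $k\ge0$. As noted in [1], this covers all but countably many translates of any nonpolynomial analytic function.

• $K\subset\mathbb R^d$ is compact and convex, has nonempty interior and contains 0. The uniform norm on $K$ is $\|\cdot\|_K$. We fix any $\eta>0$ and an integer $p\ge1$.

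• A *form* is a homogeneous polynomial. The forms of degree $p$ make up a space of dimension $H:=\binom{p+d-1}{d-1}$.

• $[t^k]F$ is the $k$-th Taylor coefficient of $F$ at $t=0$. Matrices carry the Euclidean operator norm.

**Definition:** An *$(n,\Lambda)$-perceptron* is a function $\phi(x)=\sum_{i=1}^n\lambda_i\psi(\alpha_i\cdot x)$ with inner weights $|\alpha_i|\le\eta$ and output weights satisfying $\sum_i|\lambda_i|\le\Lambda$. With infima over such parameters, put
$$E_n(P,\Lambda):=\inf_{\alpha,\lambda}\|\phi-P\|_K,\qquad E_n^*(\Lambda):=\inf_\alpha\ \sup_{\deg P\le p,\ \|P\|_K\le1}\ \inf_\lambda\|\phi-P\|_K .$$
The corresponding *exponents* are
$$\gamma_n(P):=\limsup_{\Lambda\to\infty}\frac{\log(1/E_n(P,\Lambda))}{\log\Lambda},\qquad\gamma_n^*:=\limsup_{\Lambda\to\infty}\frac{\log(1/E^*_n(\Lambda))}{\log\Lambda}.$$

Our constructions work for every large $\Lambda$, so the theorems also hold with $\liminf$. Some bound on the inner weights is necessary: if $\psi(t)=t^p$ for $|t|\ge1$, then $\alpha^{-p}\psi(\alpha x)\to x^p$ uniformly as $\alpha\to\infty$.

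## 2. Output weights on an interval of $\mathbb R$

We begin with two tools, valid in every dimension. The first is the Vandermonde argument of [1] with additional nodes.

**Proposition 1:** *Let $t_1,\dots,t_m$ be distinct reals and $k\le p<m$. Let $\nu_{kj}$ solve $\sum_j\nu_{kj}t_j^l=\delta_{kl}$ for $0\le l<m$. If $F(t,x)$ is $C^\infty$, then uniformly on $K$, as $h\to0$,*
$$h^{-k}\sum_{j=1}^m\nu_{kj}F(ht_j,x)=[t^k]F(t,x)+O(h^{m-k}).\tag{1}$$
*In particular, if $P=\sum_{l=1}^sq_l(c_l\cdot x)$ with $\deg q_l\le p$, then the $sm$ inner weights $ht_jc_l$ approximate $P$ within $O(h^{m-p})$, with output weights $O(h^{-p})$.*

**Proof:** Taylor's formula in $t$ gives (1). The last assertion follows from $(c\cdot x)^k=k!\,[t^k]\psi(t\,c\cdot x)/\psi^{(k)}(0)$. □

Taking $h$ proportional to $\Lambda^{-1/p}$ gives the exponent $m/p-1$.

For the converse, we attach to $\phi$ and $P$ two linear functionals on polynomials in $y\in\mathbb R^d$:
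$$\mu(f):=\sum_i\lambda_if(\alpha_i),\qquad L(y^\beta):=L_\beta:=\frac{\partial^\beta P(0)}{\psi^{(|\beta|)}(0)}.$$
They satisfy
$$\partial^\beta(\phi-P)(0)=\psi^{(|\beta|)}(0)\,\big(\mu(y^\beta)-L_\beta\big).\tag{2}$$

**Proposition 2:** *Let $0<\gamma<\gamma'$. Suppose that, along a sequence $\Lambda\to\infty$, some $(n,O(\Lambda))$-perceptrons satisfy $\|\phi-P\|_K=O(\Lambda^{-\gamma'})$. Then $\mu(y^\beta)=L_\beta+O(\Lambda^{-\gamma})$ for every $\beta$.*

**Proof:** Choose $\delta>0$ with $\delta|\beta|\le\gamma'-\gamma$, and then $D\ge|\beta|$ with $\delta(D+1)\ge1+\gamma'$. The derivatives of order $D+1$ of $\phi-P$ are $O(\Lambda)$ on $K$. Hence its Taylor polynomial of degree $D$ is $O(\Lambda^{-\gamma'})$ on $\Lambda^{-\delta}K\subset K$. By rescaling and equivalence of norms, its coefficient of $x^\beta$ is $O(\Lambda^{\delta|\beta|-\gamma'})$. Now use (2). □

**Theorem 1:** *Let $d=1$, $\deg P=p$ and $n>p$. Then $\gamma_n(P)=(n+1-p)/p$. If the inner weights are required to be positive, the exponent is $(n-p)/p$.*

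**Proof:** *1) Constructions.* Proposition 1 with $m=n$ and $t_j>0$ gives $(n-p)/p$. If signs are allowed, Rolle's theorem lets us translate the $t_j$ so that $\pi(t):=\prod_j(t-t_j)$ has $\pi^{(p)}(0)=0$. Then $\sum_j\nu_{pj}t_j^n=[t^p](t^n-\pi(t))=0$. The error in (1) becomes $O(h^{n+1-p})$ for all $k\le p$.

*2) Optimality.* Let $\gamma>0$ be smaller than the exponent, and put $\varepsilon=\Lambda^{-\gamma}$. Proposition 2 gives a sequence of perceptrons with $\mu(y^k)=L_k+O(\varepsilon)$. Arrange that $|\alpha_1|\le\dots\le|\alpha_n|$. Put $\rho=|\alpha_{p+1}|$ and $h=\delta\Lambda^{-1/p}$, where $2^n\delta^p=|L_p|/2$.

Suppose first that $\rho<h$, and let $f(y)=y^p\prod_{|\alpha_i|\ge h}(1-y/\alpha_i)$. Then $L(f)=L_p$ and $|\mu(f)|\le\Lambda2^nh^p=|L_p|/2$. The coefficients of $f$ are $O(h^{-(n-p-1)})$. Thus $\varepsilon\ge c\,h^{n-p-1}$ for a constant $c>0$, which is more than we need.

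Suppose now that $\rho\ge h$, and let $\omega(y)=\prod_i(y-\alpha_i)=\sum_k\omega_ky^k$. Since $\mu(y^j\omega)=0$, we have $L(y^j\omega)=O(\varepsilon)$. Taking $j=p,p-1,\dots,0$ in turn shows that $\omega_0,\dots,\omega_p$ are $O(\varepsilon)$. For positive weights, $|\omega_p|\ge\rho^{n-p}\ge h^{n-p}$, and we are done.

For weights of any sign, consider
$$\tilde\omega(u)=\prod_{i\le p+1}(u-\alpha_i/\rho)\prod_{i>p+1}(1-\rho u/\alpha_i).$$
This is $\omega(\rho u)$ divided by a number of modulus at least $\rho^n$. It stays in a compact set of real-rooted polynomials of degree greater than $p$ that vanish at 0 to order at most $p$.

By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of the polynomial itself. So the coefficients of $u^{p-1}$ and $u^p$ never vanish together on this compact set. Therefore $\max(|\omega_{p-1}|\rho^{p-1},|\omega_p|\rho^p)\ge c\rho^n$, and $\varepsilon\ge c'h^{n+1-p}$. □

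**Remarks:**

• With $p+1$ positive inner weights, the exponent $1/p$ obtained from [1] is optimal.

• For nodes $ht_j$ with fixed real $t_j$, it is known that a finite difference formula can gain one order of accuracy and no more [9]. Theorem 1 allows the nodes to depend on $\Lambda$ in any way.

## 3. An inequality for matrix moments

For $w\in\mathbb R^N$, put $M_w=\operatorname{diag}(e^{w_i})$. For real $T$, let $T+w$ be the vector $(T+w_i)_i$. Given a positive semidefinite matrix $W$, set
$$\Phi(w):=\tfrac12\log\det(I+M_wWM_w).$$
The next lemma rests on the well-known negative correlation of determinantal point processes [10], which we verify directly.

**Lemma 1:** *Let $a,b\in[0,\infty)^N$ satisfy $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j$. For every $w$ and every bounded interval $J$,*
$$\int_J\big[\Phi(T+w+a+b)-\Phi(T+w+a)-\Phi(T+w+b)+\Phi(T+w)\big]dT\le\sum_ia_ib_i .$$

**Proof:** Let $Y=M_wWM_w$ and $\Pi=I-(I+Y)^{-1}$. The matrix $\Pi$ is symmetric and $0\le\Pi_{ii}\le1$. From $\partial_jY=e_je_j^\top Y+Ye_je_j^\top$ we obtain
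$$\partial_i\Phi=\Pi_{ii},\qquad\Phi_{ij}:=\partial_i\partial_j\Phi=2(\delta_{ij}-\Pi_{ij})\Pi_{ij}.$$
In particular $\Phi_{ij}\le0$ for $i\ne j$. Hence
$$\sum_{i,j}\Phi_{ij}a_ib_j=\sum_ia_ib_i\sum_j\Phi_{ij}-\frac12\sum_{i,j}\Phi_{ij}(a_i-a_j)(b_i-b_j)\le\sum_ia_ib_i\sum_j\Phi_{ij}.$$
Evaluate this at $T+w+\sigma a+\tau b$. There $\sum_j\Phi_{ij}=d\Pi_{ii}/dT$, whose integral over $J$ is at most 1. It remains to integrate over $(\sigma,\tau)\in[0,1]^2$. □

In the rest of this section, $G=\Omega R$, where $R=\operatorname{diag}(\rho_1,\dots,\rho_N)$ with $0<\rho_i\le1/2$, and $\Omega$ is a real matrix that commutes with $R$ and has eigenvalues of modulus 1. The matrices $U$ and $V$ have sizes $r\times N$ and $N\times r$.

**Proposition 3:** *Let $q,\ell,\zeta>0$, and let $\|\Omega\|,\|\Omega^{-1}\|\le e^\theta$. Suppose that*
$$\|U\|\le e^\ell,\qquad\|R^{-q}V\|\le1,\qquad\|UV-I\|\le\tfrac12,\qquad\sum_{m\ge1}\|UG^mV\|^2\le e^{-2\zeta}.$$
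*Then, with $B=2r+2N\theta$,*
$$r\zeta\le\frac{N\ell}{q}+B\Big(1+\frac\zeta\ell\Big).\tag{3}$$

**Proof:** *1) A ratio of determinants.* The spectral radius of $G$ is less than 1, so we may define $\Phi$ using
$$W=\sum_{m\ge0}G^mVV^\top(G^m)^\top=VV^\top+GWG^\top .$$
Put $Z_w=M_w^{-2}+GWG^\top$ and
$$\Delta(w):=\tfrac12\log\det\big(I_r+V^\top Z_w^{-1}V\big)=\Phi(w)-\tfrac12\log\det\big(I+M_wGWG^\top M_w\big).$$
The equality is the identity $\det(Z+VV^\top)=\det Z\,\det(I_r+V^\top Z^{-1}V)$.

Let $a_i=-\log\rho_i$. We only use vectors $w$ for which $w_i$ is a function of $a_i$. Then $M_w$ commutes with $\Omega$, and $M_wG=\Omega M_{w-a}$. Replacing a positive semidefinite $Y$ by $\Omega Y\Omega^\top$ multiplies each ordered eigenvalue by a factor in $[e^{-2\theta},e^{2\theta}]$. So
$$\big|\Delta(w)-\Phi(w)+\Phi(w-a)\big|\le N\theta.\tag{4}$$

*2) Two estimates.* Since $Z_w^{-1}\le M_w^2$ and $M_{T+qa}=e^TR^{-q}$,
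$$\Delta(T+qa)\le\tfrac r2\log(1+e^{2T})\le r\big(T_++\tfrac12\log2\big).\tag{5}$$
On the other hand,
$$\|UZ_wU^\top\|\le e^{2\ell-2\min_iw_i}+e^{-2\zeta},$$
and every unit vector $y$ satisfies
$$\tfrac14\le|UVy|^2\le\|UZ_wU^\top\|\ y^\top V^\top Z_w^{-1}Vy.$$
Writing $\chi(T)=\min(T_+,\zeta)$, we deduce
$$\Delta(w)\ge r\big(\chi(\min_iw_i-\ell)-\tfrac32\log2\big).\tag{6}$$

*3) Averaging over scales.* Fix $s\ge0$ and put $b_i=(\ell+s-qa_i)_+$. Then $qa_i+b_i\ge\ell+s$. For $T\le\zeta$, (5) and (6) give
$$\Delta(T+qa+b)-\Delta(T+qa)\ge r\big(\chi(T+s)-\chi(T)\big)-2r .$$
The integral of $\chi(T+s)-\chi(T)$ over $J=[-s,\zeta]$ is $s\zeta$. The vectors $a$ and $b$ are oppositely ordered, so (4) and Lemma 1, with $w=(q-1)a$, yield
$$rs\zeta-B(s+\zeta)\le\sum_ia_i(\ell+s-qa_i)_+ .$$
Multiply by $2\ell(\ell+s)^{-3}$ and integrate over $s\ge0$. The left side becomes $r\zeta-B-B\zeta/\ell$. Each term on the right contributes at most $\ell/q$, because $\int_0^\infty2(u-x)_+u^{-3}du=1/x$ for $x>0$. □

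**Corollary 1:** *Fix $r$, $q>0$, $\gamma>0$ and $N_0$. Suppose that, along a sequence $\Lambda\to\infty$, we have $N\le N_0$ and*
$$\Omega^{\pm1}=O(1),\quad U=O(\Lambda),\quad R^{-q}V=O(1),\quad UG^mV=\delta_{m0}I+O(\Lambda^{-\gamma})\ \ (0\le m\le N_0).$$
*Then $qr\gamma\le N_0$.*

**Proof:** By Cramer's rule, $\det(I-zG)\sum_{m\ge1}UG^mVz^m$ is a polynomial of degree at most $N$. Its coefficients are therefore $O(\Lambda^{-\gamma})$. Since $|\det(I-zG)|\ge2^{-N}$ on $|z|=1$, Parseval's formula gives $\sum_{m\ge1}\|UG^mV\|^2=O(\Lambda^{-2\gamma})$.

After moving a constant factor from $V$ to $U$, Proposition 3 applies with $\ell=\log\Lambda+O(1)$ and $\zeta=\gamma\log\Lambda+O(1)$. Divide (3) by $\log\Lambda$ and let $\Lambda\to\infty$. □

## 4. Size of the hidden layer in dimension $d$

### 4.1. Inner weights common to all polynomials

**Theorem 2:** *i) For all $n,d,p\ge1$,*
$$\frac1p\Big\lfloor\frac nH\Big\rfloor-1\ \le\ \gamma_n^*\ \le\ \frac n{pH}.$$
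*The first inequality can be achieved with inner weights in $]0,\eta[^d$.*

*ii) Suppose also that $\psi$ is analytic at 0 and that $\liminf_k|\psi^{(k)}(0)/k!|^{1/k}>0$. For fixed $d$ and $p$, if $n\to\infty$ and $\log\Lambda/\log n\to\infty$, then*
$$\log\frac1{E_n^*(\Lambda)}\ \sim\ \frac{n\log\Lambda}{pH}.$$

**Proof:** *a) Constructions.* Choose $c_1,\dots,c_H\in\,]0,1[^d$ so that no nonzero form of degree $p$ vanishes at all of them. Multiplying by a power of $y_1$ shows that the same holds in each degree $k\le p$. By duality, the $(c_l\cdot x)^k$ span the forms of degree $k$.

Every $P$ of degree at most $p$ is thus $\sum_lq_l(c_l\cdot x)$, with the $q_l$ depending linearly on $P$. Proposition 1 with $m=\lfloor n/H\rfloor$ and $t_j>0$ gives the first inequality of i), which is trivial if $m\le p$.

For ii), take the $t_j$ to be the Chebyshev nodes of $]0,1[$. Their Lebesgue constant is $O(m)$, so Markov's inequality gives $\sum_j|\nu_{kj}|\le Cm^{2p+1}$. Here and below, $C$ does not depend on $n$ or $\Lambda$. By analyticity, the Taylor remainder of order $m$ of $t\mapsto\psi(t\,c_l\cdot x)$ is at most $(Ch)^m$ on $[0,h]$, for small $h$.

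Choose $h$ so that $Cm^{2p+1}h^{-p}=\Lambda$. Then $\log(1/h)\sim p^{-1}\log\Lambda$, and the error is at most $\Lambda(Ch)^m$, as required.

*b) Optimality in i).* Let $0<\gamma<\gamma_n^*$. For $|\beta|=p$, consider the target $P_\beta=\psi^{(p)}(0)x^\beta/\beta!$, whose functional $L$ extracts the coefficient of $y^\beta$. Along a sequence $\Lambda\to\infty$, these $H$ targets have approximations with common inner weights $\alpha_i$ and output weights $\lambda_i^{(\beta)}=O(\Lambda)$, to which Proposition 2 applies.

Discard the units with $\alpha_i=0$, since they do not affect moments of positive order. Choose $\xi\in\mathbb R^d$ of fixed length at most $1/(2\eta)$, with
$$|\xi\cdot\alpha_i|\ge c_d\,|\xi||\alpha_i|/n\quad\text{for all }i.\tag{7}$$
This is possible for a small constant $c_d>0$, because each $i$ then excludes a proportion less than $1/n$ of the directions. Put
$$U_{\beta i}=\lambda_i^{(\beta)},\qquad V_{i\beta'}=\alpha_i^{\beta'}\quad(|\beta'|=p),\qquad G=\operatorname{diag}(\xi\cdot\alpha_i).$$
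Here $\Omega$ is a diagonal matrix of signs, and $\|R^{-p}V\|\le Cn^{p+1}$ by (7).

The entry $(\beta,\beta')$ of $UG^mV$ is $\mu\big((\xi\cdot y)^my^{\beta'}\big)$, computed for the target $P_\beta$. By Proposition 2 it equals $\delta_{m0}\delta_{\beta\beta'}+O(\Lambda^{-\gamma})$. Corollary 1 gives $pH\gamma\le n$.

*c) Optimality in ii).* Fix $0<\delta<1$. Let $E_n^*(\Lambda)<\varepsilon\le2$, and approximate the $P_\beta$ within $C\varepsilon$ using common inner weights. For $x\in K$, the function $z\mapsto(\phi-P_\beta)(zx)$ extends holomorphically to a fixed disc $|z|\le z_0\le1$. It is bounded by $C\Lambda$ there, and by $C\varepsilon$ on $[0,z_0]$.

In the disc slit along $[0,z_0]$, the harmonic measure of the slit tends to 1 at the origin. The two-constants theorem therefore bounds our function by $C\varepsilon^{1-\delta}\Lambda^\delta$ on a smaller disc, depending on $\delta$.

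The coefficients of a form $f$ of degree $k$ are at most $C^k\|f\|_K$. Cauchy's estimates, (2) and the hypothesis on $\psi$ now show that all moment errors of order $k$ are at most $C^{k+1}\varepsilon^{1-\delta}\Lambda^\delta$. If the fixed length of $\xi$ is small enough, the matrices of b) thus satisfy
$$\|UG^mV-\delta_{m0}I\|\le2^{-m}e^{-\zeta}\quad(m\ge0),\qquad e^{-\zeta}:=C\varepsilon^{1-\delta}\Lambda^\delta .$$

If $\zeta\ge1$, move the factor $Cn^{p+1}$ from $V$ to $U$ and apply Proposition 3 with $\theta=0$ and $\ell=\log(Cn^{p+1}\Lambda)\sim\log\Lambda$. It gives
$$\zeta(1-2/\ell)\le n\ell/(pH)+2,$$
which also holds if $\zeta<1$. Hence $(1-\delta)\log(1/\varepsilon)\le(1+o(1))\,n\log\Lambda/(pH)$. Since $\delta$ is arbitrary, ii) follows. □

**Remarks:**

• Fix $\kappa>0$. To reach every small accuracy $\varepsilon$ with common inner weights and output weights $O(\varepsilon^{-\kappa})$, at least $pH/\kappa$ units are necessary, and $H\lceil p+p/\kappa\rceil$ are sufficient.

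• At the size $n=\binom{p+d}{d}$ used in [1], we get $\gamma_n^*\le1/p+1/d$. So the exponent $1/p$ is nearly optimal for common inner weights when $d\gg p$.

• Part ii) covers the sigmoid $\psi(t)=\arctan(t+\cot\varphi)$ for almost every $\varphi\in\,]0,\pi[$, since $|\psi^{(k)}(0)|/k!=\sin^k\!\varphi\,|\sin k\varphi|/k$ for $k\ge1$.

### 4.2. Inner weights adapted to the polynomial

Call a finite set in $\mathbb R^d$ *good* if no nonzero form of degree $p$ has zero gradient at all its points. Let $r_0$ be the least size of a good set. The Alexander–Hirschowitz theorem [11] states that $r_0=\lceil H/d\rceil$, with the following exceptions:

• $r_0=d$ for $p=2$;

• $r_0=\lceil H/d\rceil+1$ for $(d,p)=(3,4),(4,4),(5,4),(5,3)$.

In every case $r_0\le2H/d$. Goodness is a Zariski open condition, so the points may be taken in $]0,1[^d$.

**Theorem 3:** *Let $\deg P=p$ and $n\ge1$.*

*i) For every $P$, $\gamma_n(P)\ge\frac1p\big\lfloor\frac n{2r_0}\big\rfloor-1$. On a nonempty open set of polynomials, $2r_0$ can be replaced by $r_0$. Both bounds can be achieved with inner weights in $]0,\eta[^d$.*

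*ii) If the numbers $L_\beta$, $|\beta|=p$, are algebraically independent over $\mathbb Q$, which holds for almost every $P$, then*
$$\gamma_n(P)\le\frac{(d+1)\,n}{pH}.$$

**Proof:** *a) Placing the inner weights on curves.* For $z=(\omega_j,c_j)_{j\le s}\in(\mathbb R\times\mathbb R^d)^s$, put $S_k(z)=\sum_j\omega_j(c_j\cdot x)^k$. Call $z$ *regular* if all $\omega_j\ne0$ and the $c_j$ form a good subset of $]0,1[^d$.

At a regular point, the differential of $S_k$ maps onto the forms of degree $k$, for every $k\le p$. This is clear for $k=0$. For $k\ge1$, any linear functional on these forms is given by $(c\cdot x)^k\mapsto f(c)$ for some form $f$ of degree $k$. If it annihilates the range of the differential, then $f$ and $\nabla f$ vanish at all the $c_j$. So does the gradient of $y_1^{p-k}f$, whence $f=0$.

Thus for $s=r_0$, the values of $S_p$ at regular points fill a nonempty open set. As in Blekherman and Teitler [12], every form of degree $p$ is a positive multiple of a difference of two elements of that set. It is then the value of $S_p$ at a regular point with $s=2r_0$.

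Write $P=\sum_k\psi^{(k)}(0)Q_k/k!$, where $Q_k$ is a form of degree $k$. Choose a regular $z_0$ with $S_p(z_0)=Q_p$. We seek a curve $z(t)=z_0+z_1t+\dots+z_pt^p$ such that
$$[t^l]S_{p-l}(z(t))=Q_{p-l}\qquad(1\le l\le p).$$
The left side is $dS_{p-l}(z_0)z_l$ plus terms depending only on $z_0,\dots,z_{l-1}$. So the equations can be solved in turn.

The function $F(t,x)=\sum_j\omega_j(t)\,\psi(t\,c_j(t)\cdot x)$ now satisfies $[t^p]F=P$. Formula (1), with $k=p$, $m=\lfloor n/s\rfloor$ and $t_j>0$, proves i).

*b) An algebraic family of approximations.* Let $0<\gamma<\gamma_n(P)$ be rational, and put $N_0=(d+1)n$. Consider the bounded semialgebraic set of $(\tau,\sigma,\alpha)$ with $0<\tau<1$, $|\sigma_i|\le1$, $|\alpha_i|\le\eta$ and
$$\Big|\sum_i\sigma_i\alpha_i^\beta-\tau L_\beta\Big|\le\tau^{1+\gamma}\qquad(p\le|\beta|\le p+N_0).$$
Proposition 2, used with a slightly larger exponent, shows that it has points with $\tau=1/\Lambda$ arbitrarily small.

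By the curve selection lemma [13, Prop. 8.1.13], every point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$. Take such a curve with $\tau(0)=0$, and let $k\ge1$ be the order of $\tau(t)$ at 0. The Laurent series $\lambda_i=\sigma_i/\tau$ and $\alpha_i$ satisfy
$$\lambda_i=O(t^{-k}),\qquad\alpha_i=O(1),\qquad\sum_i\lambda_i\alpha_i^\beta=L_\beta+O(t^{k\gamma}).\tag{8}$$
Truncating them at a high order preserves (8), so we may assume that they are Laurent polynomials.

Discard the units with $\alpha_i\equiv0$. Choose a small $\xi\in\mathbb Q^d$ that is not orthogonal to the lowest nonzero coefficient of any $\alpha_i(t)$. For small $t>0$, the numbers $g_i=\xi\cdot\alpha_i$ satisfy $0<|g_i|\le1/2$ and $\alpha_i=O(|g_i|)$.

*c) Differentiating with respect to the target.* Extend the $L_\beta$, $|\beta|=p$, to a transcendence basis of $\mathbb R$ over $\mathbb Q$. The partial derivatives in this basis extend to derivations $D_\beta$ of the field $\mathbb R$, with $D_\beta L_{\beta'}=\delta_{\beta\beta'}$. Let them act on Laurent polynomials coefficient by coefficient. They obey the Leibniz rule, vanish on $\mathbb Q$, and never lower the order at $t=0$.

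For $f=(\xi\cdot y)^my^{\beta'}$, with $|\beta'|=p$ and $0\le m\le N_0$, (8) therefore gives
$$\sum_i\big[(D_\beta\lambda_i)f(\alpha_i)+\lambda_i\,(D_\beta\alpha_i)\cdot\nabla f(\alpha_i)\big]=\delta_{m0}\delta_{\beta\beta'}+O(t^{k\gamma}).\tag{9}$$
Let $J_if=(f(\alpha_i),\,g_i\nabla f(\alpha_i))\in\mathbb R^{d+1}$. Then
$$J_i\big((\xi\cdot y)f\big)=G_i\,J_if,\qquad G_i:=g_i\begin{pmatrix}1&0\\ \xi&I_d\end{pmatrix}.$$
Let $G$ and $R$ be block diagonal, with blocks $G_i$ and $|g_i|I_{d+1}$. Let $V$ have columns $(J_iy^{\beta'})_i$, and let $U$ have rows $(D_\beta\lambda_i,\ \lambda_iD_\beta\alpha_i/g_i)_i$.

Then $R^{-p}V=O(1)$ and $U=O(t^{-k})$, and the left side of (9) is $(UG^mV)_{\beta\beta'}$. Corollary 1, with $\Lambda=t^{-k}$, gives $pH\gamma\le(d+1)n$. □

**Remark:** For almost every $P$, the gain in slope over Theorem 2 lies between $d/4$ and $d+1$. For $p\ge3$ and almost every $P$ in the open set of i), the ratio of our upper and lower slopes is $(d+1)r_0/H$, which tends to 1 as $d\to\infty$.

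### 4.3. Explicit polynomials

Two known lower bounds for the number of powers of linear forms needed to express a form have counterparts here. Part i) below uses Sylvester's catalecticant matrix (see [14]). Part ii) uses an element of the apolar ideal, an idea of Ranestad and Schreyer [15].

**Theorem 4:** *i) Let $\deg P=p$ and $0\le k\le p$. Suppose that the partial derivatives of order $k$ of the leading form of $P$ span a space of dimension $r$. Suppose also that $P=\sum_{l=1}^sq_l(c_l\cdot x)$ with $\deg q_l\le p$. Then for every $n$,*
$$\frac1p\Big\lfloor\frac ns\Big\rfloor-1\le\gamma_n(P)\le\frac n{pr}.$$

*ii) Let $d\ge2$ and $\kappa_d:=\max_{1\le k\le d/2}k\sum_{j=k}^{d-k}\binom dj$. For every $n$,*
$$\frac2d\Big\lfloor\frac n{2^d}\Big\rfloor\le\gamma_n(x_1\cdots x_d)\le\frac n{\kappa_d}.$$
*Moreover $\kappa_d\sim d\,2^{d-1}$ as $d\to\infty$.*

**Proof:** In both upper bounds we start from Proposition 2 and discard the units with $\alpha_i=0$, as before.

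a) The first inequality of i) is Proposition 1. The matrix $(L_{\beta+\beta'})_{|\beta|=k,\,|\beta'|=p-k}$ has rank $r$. So there are forms $A_1,\dots,A_r$ of degree $k$ and $B_1,\dots,B_r$ of degree $p-k$ with $L(A_jB_l)=\delta_{jl}$. With $\xi$ as in (7), put
$$U_{ji}=\lambda_iA_j(\alpha_i)/|\alpha_i|^k,\qquad V_{il}=|\alpha_i|^kB_l(\alpha_i),\qquad G=\operatorname{diag}(\xi\cdot\alpha_i).$$
Since $L$ vanishes on forms of degree greater than $p$, Corollary 1 applies with $q=p$.

b) For the product, $\psi^{(d)}(0)L$ extracts the coefficient of $y_1\cdots y_d$, so $L$ vanishes on all multiples of $|y|^2$. Let $S$ range over the subsets of $\{1,\dots,d\}$ with $k\le|S|\le d-k$, and write $y^S=\prod_{j\in S}y_j$. Put
$$U_{Si}=\psi^{(d)}(0)\,\lambda_i\alpha_i^{S^c}/|\alpha_i|^k,\qquad V_{iS}=|\alpha_i|^k\alpha_i^S,\qquad G=R=\operatorname{diag}\Big(\frac{|\alpha_i|^2}{2\eta^2}\Big).$$
Then $U=O(\Lambda)$, $R^{-k}V=O(1)$ and $UG^mV=\delta_{m0}I+O(\Lambda^{-\gamma})$. Corollary 1 with $q=k$ gives the upper bound. The asymptotics of $\kappa_d$ follow from the weak law of large numbers.

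c) For the construction we extrapolate the product gate of [2],
$$F(t,x)=\frac1{2^d\psi^{(d)}(0)}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\psi(t\,\sigma\cdot x).$$
Its Taylor series involves only $t^d,t^{d+2},\dots$, and $[t^d]F=x_1\cdots x_d$. Let $m=\lfloor n/2^d\rfloor$, which we may assume positive. Take distinct $t_1,\dots,t_m>0$ and solve $\sum_j\nu_jt_j^{d+2l}=\delta_{l0}$ for $0\le l<m$. Then
$$h^{-d}\sum_j\nu_jF(ht_j,x)=x_1\cdots x_d+O(h^{2m}),$$
with output weights $O(h^{-d})$. □

**Remarks:**

• Part i) gives the exact slope whenever $r=s$. Examples are every nonzero quadratic form, and $x_1^p+\dots+x_d^p$ for $p\ge2$.

• Together, i) and ii) give $\gamma_{4m}(x_1x_2)=m$. In particular, the four-unit multiplication gate of [2] has the optimal exponent.

## 5. Conclusion

The blow-up of the output weights in [1] can be slowed by enlarging the hidden layer, and the exponent gained grows linearly with the number of units. We found the exact slope for common inner weights, and its order of magnitude for inner weights adapted to almost any polynomial. The exact slope in the adapted case remains open in general, as does the exact constant for a product of three or more inputs. Our lower bounds do not cover units with separate thresholds, for which identity (2) fails.
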